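\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\Girth}{\operatorname{Girth}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\hD}{\widehat{\Delta}}

\title{Greedy Learning of Markov Network Structure: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Netrapalli, Banerjee, Sanghavi and Shakkottai: under non-degeneracy, correlation decay and large factor-graph girth, greedy minimization of empirical conditional entropy recovers the graph of a discrete Markov random field. For each node we condition on one fixed set, the complement of a ball, and bound the cost of doing so by $\log x\le x-1$. This replaces the case-by-case construction of separators and the total-variation estimates of entropy in the original argument. The proof also gives more. The sample complexity falls from $O(\epsilon^{-4}\log\frac p\delta)$ to $O(\epsilon^{-2}\log\frac p\delta)$, and correlations need only decay to order $\epsilon$ instead of $\epsilon^2$.
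\end{abstract}

\section{Introduction}

In a Markov random field, the neighbors of a node carry all the information that the other variables have about it. One can therefore try to find them from samples by repeatedly selecting the variable that adds the most information. \citet{nbss} proved that this procedure is exactly right, with no pruning, for non-degenerate models with correlation decay whose factor graph has large girth. This paper gives a simpler proof of their main theorem.

The original proof fixes a node $i$, a set $A$ of neighbors found so far and a non-neighbor $u$. It treats three cases: $A$ is the whole neighborhood, $A$ is incomplete but separates $i$ from $u$, or $A$ does not separate them. The last case needs two distant separators, chosen according to $A$ and $u$ and transferred from the factor graph to the Markov graph. The cost of conditioning on them is estimated by marginalizing, applying the continuity bound for entropy in total variation, and controlling the resulting term of the form $x\log\frac1x$.

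We make three changes. First, a single set $B$, depending only on $i$, replaces all the separators. Second, the cost of conditioning on $B$ is at most one mutual information, which correlation decay bounds in one line. Third, we examine only a node that the algorithm actually adds. Such a node has passed the stopping test, and this alone supplies a path to it on which a better candidate lies, so there are no cases to distinguish. In addition, we measure sampling error on square roots of probabilities, where entropy is Lipschitz. This gives the better sample complexity.

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:algo} recalls the algorithm. Section~\ref{sec:main} contains the assumptions, the theorem and its proof, and Section~\ref{sec:disc} concludes. The Appendix, which the proof does not use, explains which Markov property the theorem requires.

\subsection{Related Work}

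The algorithm, the assumptions and the theorem are due to \citet{nbss}, whose proof is the only earlier one known to us. We keep their idea of comparing a non-neighbor with the first two nodes on a path leading to it, which is the comparison their non-degeneracy assumption was designed for. The chain-rule identity by which we carry it out also appears in the analysis by \citet{bgpv} of the tree algorithm of \citet{chowliu}.

Other greedy methods have been analyzed by \citet{jjr}, \citet{rss}, \citet{bresler} and \citet{hkm}. They dispense with large girth, and the last two also with correlation decay. They concern different algorithms, which can discard selected nodes, and so do not give the theorem considered here.

Our tools are standard. Separation inside a ball is the local separation of \citet{athw}; see also \citet{wsn}. Bounding information by $\log x\le x-1$ is the usual comparison of relative entropy with $\chi^2$ divergence \citep{gibbssu}. Concentration of the square root of a binomial proportion goes back to \citet{okamoto}, and empirical entropy has long been known to concentrate at about the rate $n^{-1/2}$ \citep{antos}.

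\section{Preliminaries}\label{sec:prelim}

Let $G=(V,E)$ be a graph on $p\ge2$ nodes, with distance $d$ and neighborhoods $N(i)$. Let $X=(X_i)_{i\in V}$ have law $P$, each $X_i$ taking values in a set $\mathcal X$ of finite size $q$, and write $X_A=(X_i)_{i\in A}$. We call $X$ a \emph{graphical model} on $G$ if it has the global Markov property: $X_A$ and $X_B$ are independent given $X_S$ whenever every path from $A$ to $B$ meets $S$. We do not assume that $P$ is positive. (\citet{nbss} state the local Markov property but use the global one in their proof. The two agree for positive $P$ \citep{lauritzen}. The Appendix shows that in general the theorem is false under the local property alone.)

We observe $n$ independent samples of $X$. A hat marks a quantity computed from their empirical distribution $\widehat P$. Logarithms are natural. For a node $i$, define the \emph{gain} of a node $v$ over a set $S$ by
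\[
\Delta_i(v\mid S)=H(X_i\mid X_S)-H(X_i\mid X_S,X_v)=I(X_i;X_v\mid X_S).
\]
We drop the subscript when $i$ is fixed, and write $S,w$ for $S\cup\{w\}$. From information theory we need only that conditional mutual information is nonnegative and obeys the chain rule. In particular,
\begin{equation}\label{eq:chain}
\Delta(v\mid S)+\Delta(w\mid S,v)=\Delta(w\mid S)+\Delta(v\mid S,w).
\end{equation}
For sampling we use the following form of the inequalities of \citet{okamoto}.

\begin{prop}\label{prop:ok}
If $\hat b$ is the mean of $n$ independent Bernoulli$(b)$ variables, then $\bP\big(|\sqrt{\hat b}-\sqrt b|\ge t\big)\le 2e^{-nt^2}$ for all $t>0$.
\end{prop}

\begin{proof}
Let $\kl(a\|b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$. By the Chernoff bound \citep[Theorem~1]{hoeffding}, $e^{-n\kl(a\|b)}$ bounds $\bP(\hat b\ge a)$ for $a\in[b,1]$ and $\bP(\hat b\le a)$ for $a\in[0,b]$. Applying $\log x\ge 2-2/\sqrt x$ to both terms gives $\kl(a\|b)\ge(\sqrt a-\sqrt b)^2+(\sqrt{1-a}-\sqrt{1-b})^2$. Take $\sqrt a=\sqrt b\pm t$; if this lies outside $[0,1]$, the corresponding tail is empty.
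\end{proof}

\begin{defn}[Factor graph]
The vertices of the bipartite graph $G_f$ are the nodes of $G$ and the maximal cliques of $G$, and each clique is joined to its members. $\Girth(G_f)$ is the length of a shortest cycle of $G_f$, or $\infty$ if there is none.
\end{defn}

\section{The Greedy Structure Learning Algorithm}\label{sec:algo}

In terms of gains, GreedyAlgorithm$(\epsilon)$ of \citet{nbss} does the following for each node $i$, starting from $A=\emptyset$.
\begin{enumerate}
\item Choose $u\in V\setminus(A\cup\{i\})$ maximizing $\hD_i(u\mid A)$, that is, minimizing $\widehat H(X_i\mid X_A,X_u)$. Ties are broken arbitrarily.
\item If $\hD_i(u\mid A)>\epsilon/2$, add $u$ to $A$ and return to Step~1. Otherwise, or if no candidate is left, output $\widehat N(i)=A$.
\end{enumerate}
It \emph{recovers $G$ exactly} if $\widehat N(i)=N(i)$ for every $i$.

\section{Sufficient Conditions for Exact Recovery}\label{sec:main}

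We first recall the two assumptions of \citet{nbss}, and then state and prove the theorem.

\subsection{Non-Degeneracy and Correlation Decay}

\begin{assumption}[Non-degeneracy]\label{as:nd}
For every node $i$, every $A\subset N(i)$ and every $j\in N(i)\setminus A$,
\begin{align}
\Delta_i(j\mid A)&>\epsilon, \label{eq:nd1}\\
\Delta_i(j\mid A,l)&>\epsilon\quad\text{for all } l\in N(j)\setminus\{i\}. \label{eq:nd2}
\end{align}
\end{assumption}

\begin{assumption}[Correlation decay]\label{as:cd}
There is a decreasing function $f$ on $[0,\infty)$ with the following property. Let $i$ be a node, $W$ the set of nodes within distance $2$ of $i$, and $B$ a set of nodes with $d(i,B)=\min_{v\in B}d(i,v)$ finite. Then, for all $x_W$ and all $x_B$ of positive probability,
\[
|P(x_W\mid x_B)-P(x_W)|<f(d(i,B)).
\]
\end{assumption}

If $B$ is empty or $d(i,B)=\infty$, the left side is zero by the Markov property.

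\subsection{The Recovery Guarantee and Its Proof}

The following is the main theorem of \citet{nbss}, with the same hypotheses and a smaller sample size.

\begin{theorem}\label{thm:main}
Let a graphical model on a graph $G$ of maximum degree $D$ satisfy Assumption~\ref{as:nd} with parameter $\epsilon>0$ and Assumption~\ref{as:cd} with function $f$. Put $h=\epsilon^2q^{-2(D+1)^2}/64$. Suppose that $f^{-1}(h)$ exists and
\[
\Girth(G_f)>4\big(f^{-1}(h)+1\big).
\]
Then, for $0<\delta<1$, GreedyAlgorithm$(\epsilon)$ recovers $G$ exactly with probability greater than $1-\delta$ whenever
\begin{equation}\label{eq:n}
n>2^{10}q^{2(D+2)}\,\epsilon^{-2}\log\frac{2(pq)^{D+2}}{\delta}.
\end{equation}
In particular, $n\ge\xi\epsilon^{-4}\log\frac p\delta$ samples suffice, where $\xi$ depends only on $q$ and $D$.
\end{theorem}

We may assume $\epsilon<q$. Otherwise all gains, true or empirical, are at most $\log q<\epsilon/2$, so $G$ has no edges by \eqref{eq:nd1} and the algorithm adds none, whatever the samples. Since then $\epsilon^{-2}<q^2\epsilon^{-4}$, the last sentence of the theorem follows from \eqref{eq:n}. Also, the integer $r=\lfloor f^{-1}(h)\rfloor+1$ has $f(r)\le h\le\epsilon q^{-(D^2+1)}/64$, and so
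\begin{equation}\label{eq:r}
\Girth(G_f)>4r\qquad\text{and}\qquad f(r)\,q^{D^2+1}\le\epsilon/4 .
\end{equation}

Fix a node $i$ and let $W$ be as in Assumption~\ref{as:cd}, so that $|W|\le D^2+1$. Let $T$ be the subgraph of $G_f$ induced by the ball of radius $2r-1$ about $i$. It is a tree, because an edge outside a breadth-first spanning tree would close a cycle of length at most $4r-1$.

The proof uses two lemmas. The first says that a node cut off from $i$ in $T$ has small gain. The second says that empirical gains are accurate.

\begin{lemma}\label{lem:cut}
Let $S\subseteq W\setminus\{i\}$ and $v\in V\setminus\{i\}$. If $T$ contains no path from $i$ to $v$ that avoids $S$ (in particular, if $v\notin T$ or $v\in S$), then $\Delta(v\mid S)\le\epsilon/4$.
\end{lemma}

\begin{proof}
Let $B$ be the set of nodes of $V$ outside $T$. A path in $G$ lifts to a walk in $G_f$ of twice the length, by inserting between consecutive nodes a maximal clique containing both. Hence $d(i,B)\ge r$. A node of $V$ in $T$ has even depth, at most $2r-2$, so all its maximal cliques are in $T$. Thus a path avoiding $B$ lifts to a walk in $T$. By hypothesis, then, every path from $i$ to $v$ in $G$ meets $S\cup B$, and so $I(X_i;X_v\mid X_S,X_B)=0$. As $S\cup\{i\}\subseteq W$, the chain rule gives
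\[
\Delta(v\mid S)\le I(X_i;X_v,X_B\mid X_S)=I(X_i;X_B\mid X_S)\le I(X_W;X_B).
\]
Now $\bE[1/P(X_W)]$ is the number of possible values of $X_W$. So $\log x\le x-1$, Assumption~\ref{as:cd} and \eqref{eq:r} give
\[
I(X_W;X_B)=\bE\log\frac{P(X_W\mid X_B)}{P(X_W)}\le\bE\,\frac{f(r)}{P(X_W)}\le f(r)\,q^{|W|}\le\frac\epsilon4. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:emp}
If \eqref{eq:n} holds, then with probability greater than $1-\delta$ we have $|\hD_i(v\mid A)-\Delta_i(v\mid A)|\le\epsilon/4$ for all nodes $i,v$ and all sets $A$ with $|A|\le D$.
\end{lemma}

\begin{proof}
Put $t=\epsilon q^{-(D+2)}/32$. An event $\{X_U=x_U\}$ with $1\le|U|\le D+2$ is described by a list of $D+2$ node--value pairs, repetitions allowed, so there are at most $(pq)^{D+2}$ such events. By Proposition~\ref{prop:ok}, all of them satisfy $|\widehat P(x_U)^{1/2}-P(x_U)^{1/2}|<t$, except with probability at most $2(pq)^{D+2}e^{-nt^2}<\delta$.

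We have $H(X_U)=\sum_{x_U}\phi(P(x_U)^{1/2})$ with $\phi(s)=-s^2\log s^2$. On $(0,1]$ the derivative $\phi'(s)=4s\log\frac1s-2s$ is a difference of two numbers in $[0,2]$, so $|\phi'|\le2$. Hence $|\widehat H(X_U)-H(X_U)|\le2tq^{D+2}=\epsilon/16$ whenever $|U|\le D+2$. Each gain in the statement is a signed sum of four such entropies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:emp}. Fix $i$ and suppose that the current set $A$ is contained in $N(i)$, as it is at the start. If some neighbor $j$ is missing from $A$, then $\hD(j\mid A)>3\epsilon/4$ by \eqref{eq:nd1}, and the algorithm does not stop. By induction, it remains to show that any node it adds to $A$ is a neighbor.

Suppose it adds $u\notin N(i)$. Then $\hD(u\mid A)>\epsilon/2$, so $\Delta(u\mid A)>\epsilon/4$. By Lemma~\ref{lem:cut}, $T$ contains a path from $i$ to $u$ avoiding $A$. Since $u\notin N(i)$, this path has at least three nodes of $V$. Call the first three $i,j,l$, where possibly $l=u$. Then $j\in N(i)\setminus A$ and $l\in N(j)\setminus\{i\}$. In the tree $T$, the only path from $i$ to $l$ contains $j$, and the only path from $i$ to $u$ contains $l$. So Lemma~\ref{lem:cut} bounds both $\Delta(l\mid A,j)$ and $\Delta(u\mid A,l)$ by $\epsilon/4$. Using \eqref{eq:chain} twice and then \eqref{eq:nd2},
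\begin{align*}
\Delta(u\mid A)&\le\Delta(l\mid A)+\Delta(u\mid A,l)\\
&=\Delta(j\mid A)-\Delta(j\mid A,l)+\Delta(l\mid A,j)+\Delta(u\mid A,l)
<\Delta(j\mid A)-\epsilon/2 .
\end{align*}
Hence $\hD(u\mid A)<\hD(j\mid A)$, which contradicts the greedy choice of $u$.
\end{proof}

\begin{remark}
The hypothesis involving $h$ was used only to obtain \eqref{eq:r}. So \eqref{eq:n} guarantees recovery whenever some integer $r\ge1$ satisfies \eqref{eq:r}. For $f(t)=ce^{-\alpha t}$ this halves the required girth, up to an additive term depending on $c$ and $\alpha$.
\end{remark}

\begin{remark}
The unit of entropy does not matter. If $\epsilon$ is given in bits, the resulting $h$ is $(\log2)^{-2}<3$ times the one computed in nats. The derivation of \eqref{eq:r} had a factor of $16$ to spare.
\end{remark}

\section{Discussion}\label{sec:disc}

Each hypothesis has one role in the proof. Large girth makes $T$ a tree. The Markov property and correlation decay make separation in $T$ imply conditional independence up to $\epsilon/4$. Non-degeneracy makes a missing neighbor pass the stopping test and beat every non-neighbor behind it in $T$.

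\citet{nbss} apply their theorem to Ising models by verifying its assumptions. We have not revisited that verification, but \eqref{eq:n} holds wherever their theorem applies. We do not claim that $\epsilon^{-2}$ is optimal. Conditional independence can be tested with about $\epsilon^{-1}$ samples, up to logarithmic factors \citep{bgpv}, and a longer argument might give that rate here.

\appendix
\section*{Appendix}

We show that Theorem~\ref{thm:main} fails if one assumes only the local Markov property, that each variable is independent of all the others given its neighbors. Let $G$ be the path on $1,\dots,6$ and let $a,b,c$ be independent fair bits. Label the five edges $a,b,c,a,b$ in order, and let each node record the labels of its edges:
\[
X_1=a,\quad X_2=(a,b),\quad X_3=(b,c),\quad X_4=(c,a),\quad X_5=(a,b),\quad X_6=b .
\]
Every variable is a function of its neighbors, so the local property holds. In Assumption~\ref{as:nd}, the bit on the edge $\{i,j\}$ is determined by each of $X_i$ and $X_j$. It is independent of $(X_A,X_l)$, which records only edges one or two places away. So the assumption holds with $\epsilon=\frac12<\log2$. Assumption~\ref{as:cd} holds with $f(t)=2^{6-t}$, since no distance exceeds $5$, and $G_f$ has infinite girth. But $\Delta_2(5\mid\emptyset)=2\log2$, while every other candidate has gain $\log 2$. With probability tending to one as $n\to\infty$, the algorithm therefore puts the non-neighbor $5$ in $\widehat N(2)$.

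\begin{thebibliography}{99}

\bibitem[Anandkumar et~al.(2012)]{athw}
A.~Anandkumar, V.~Y.~F. Tan, F.~Huang and A.~S. Willsky.
High-dimensional structure estimation in Ising models: Local separation criterion.
\emph{Annals of Statistics}, 40(3):1346--1375, 2012.

\bibitem[Antos and Kontoyiannis(2001)]{antos}
A.~Antos and I.~Kontoyiannis.
Convergence properties of functional estimates for discrete distributions.
\emph{Random Structures \& Algorithms}, 19:163--193, 2001.

\bibitem[Bhattacharyya et~al.(2021)]{bgpv}
A.~Bhattacharyya, S.~Gayen, E.~Price and N.~V. Vinodchandran.
Near-optimal learning of tree-structured distributions by Chow--Liu.
In \emph{STOC}, 2021. arXiv:2011.04144.

\bibitem[Bresler(2015)]{bresler}
G.~Bresler.
Efficiently learning Ising models on arbitrary graphs.
In \emph{STOC}, 2015. arXiv:1411.6156.

\bibitem[Chow and Liu(1968)]{chowliu}
C.~K. Chow and C.~N. Liu.
Approximating discrete probability distributions with dependence trees.
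\emph{IEEE Transactions on Information Theory}, 14(3):462--467, 1968.

\bibitem[Gibbs and Su(2002)]{gibbssu}
A.~L. Gibbs and F.~E. Su.
On choosing and bounding probability metrics.
\emph{International Statistical Review}, 70(3):419--435, 2002.

\bibitem[Hamilton et~al.(2017)]{hkm}
L.~Hamilton, F.~Koehler and A.~Moitra.
Information theoretic properties of Markov random fields, and their algorithmic applications.
In \emph{NIPS}, 2017. arXiv:1705.11107.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Jalali et~al.(2011)]{jjr}
A.~Jalali, C.~C. Johnson and P.~Ravikumar.
On learning discrete graphical models using greedy methods.
In \emph{NIPS}, 2011. arXiv:1107.3258.

\bibitem[Lauritzen(1996)]{lauritzen}
S.~L. Lauritzen.
\emph{Graphical Models}. Oxford University Press, 1996.

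\bibitem[Netrapalli et~al.(2012)]{nbss}
P.~Netrapalli, S.~Banerjee, S.~Sanghavi and S.~Shakkottai.
Greedy learning of Markov network structure.
arXiv:1202.1787, 2012. Announced in \emph{48th Allerton Conference}, pages 1295--1302, 2010.

\bibitem[Okamoto(1959)]{okamoto}
M.~Okamoto.
Some inequalities relating to the partial sum of binomial probabilities.
\emph{Annals of the Institute of Statistical Mathematics}, 10:29--35, 1959.

\bibitem[Ray et~al.(2012)]{rss}
A.~Ray, S.~Sanghavi and S.~Shakkottai.
Greedy learning of graphical models with small girth.
In \emph{50th Allerton Conference}, 2012.

\bibitem[Wu et~al.(2012)]{wsn}
R.~Wu, R.~Srikant and J.~Ni.
Learning loosely connected Markov random fields.
arXiv:1204.5540, 2012.

\end{thebibliography}
\end{document}
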